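\documentclass[preprint,3p,authoryear]{elsarticle}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Nr}{\mathcal{N}_r}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}[0,\infty)}
\newcommand{\ve}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Functional limit theorems for linear processes with dependent heavy-tailed innovations:
signs of the coefficients and the critical mixing rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when a functional limit theorem for dependent innovations passes to a short memory linear process.
The maximal moment condition of Tyran-Kami\'nska is replaced by a boundedness condition that is necessary and
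sufficient for the passage to hold for all nonnegative coefficients in $\ell^r$, $r\le1$. Under this condition we
characterize $M_1$ convergence for coefficients of arbitrary signs. For stationary innovations with index
$\alpha\in[1,2]$, and $r<\alpha$, we then find the exact strong mixing rate at which the boundedness condition
becomes automatic. For tails $O(x^{-\alpha})$ with $1<\alpha\le 2$, norming $n^{1/\alpha}$ and summable
coefficients, the rate is $O(m^{-1/\alpha})$. Every monotone bound that is not of this order admits a counterexample.
\end{abstract}
\begin{keyword}
Linear processes\sep stable laws\sep Skorohod topologies\sep strong mixing\sep maximal inequalities

\MSC 60F17\sep 60G10\sep 60G52
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $\{\xi_j\colon j\in\mathbb Z\}$ be random variables, called innovations, and let
\begin{equation}\label{e:Z}
Z_j=\sum_{k\in\mathbb Z}a_k\xi_{j-k},\qquad j\in\mathbb Z,
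\end{equation}
where the real coefficients $a_k$ are absolutely summable. Write $A=\sum_k a_k$ and $A_k=\sum_{i\le k}a_i$. Given
constants $b_n>0$ and $c_n$, put
\[
W_n(t)=\frac1{b_n}\sum_{j=1}^{[nt]}(\xi_j-c_n),\qquad X_n(t)=\frac1{b_n}\sum_{j=1}^{[nt]}(Z_j-Ac_n).
\]
Throughout the paper $b_n\to\infty$ and $c_n/b_n\to0$. We ask when the limit theorem
\begin{equation}\label{e:in}
W_n\overset{M_1}{\Longrightarrow}X
\end{equation}
implies
\begin{equation}\label{e:out}
X_n\overset{M_1}{\Longrightarrow}AX .
\end{equation}
The arrows denote weak convergence in the space $\D$ of c\`adl\`ag functions with the indicated Skorohod topology.
The topology $J_1$ is stronger than $M_1$, which is stronger than $M_2$; see \cite{whitt02}. We use the notation
$\|\psi\|_T=\sup_{0\le t\le T}|\psi(t)|$, $\Delta\psi(t)=\psi(t)-\psi(t-)$ and $x^-=\max\{-x,0\}$.

Suppose first that the innovations are i.i.d.\ and attracted to an $\alpha$-stable law with $\alpha<2$.
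\cite{avramtaqqu92} proved \eqref{e:out} for nonnegative coefficients under a technical restriction, which was
removed by \cite{tyran10} and \cite{louhichirio11}. For causal processes, \cite{basrakkrizmanic14} obtained $M_2$
convergence under the condition, proposed by Avram and Taqqu, that
\begin{equation}\label{a:ps}
\min\{0,A\}\le A_k\le\max\{0,A\}\quad\text{for all }k\in\mathbb Z .
\end{equation}
\cite{balan16} treated arbitrary signs in the $S$ topology and weakened the summability assumptions.

For dependent innovations, \cite{peligradutev06} transferred the invariance principle with a Brownian limit by
means of a maximal moment bound. The corresponding result for limits with jumps is Theorem~1 of \cite{tyran10}.
It concerns identically distributed innovations such that, for some $\alpha\in(0,2]$,
\begin{equation}\label{a:old1}
U(x)=\E(\xi_1^2I(|\xi_1|\le x))\ \text{ varies regularly with index }2-\alpha,\qquad nU(b_n)=O(b_n^2),
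\end{equation}
and, for some $s\ge1$ and all $T>0$,
\begin{equation}\label{a:old2}
\limsup_{n\to\infty}\,\sup_k\,\E\max_{l\le nT}\Bigl|\frac1{b_n}\sum_{j=1}^l
\bigl(\xi_{j-k}I(|\xi_{j-k}|\le b_n)-c_n\bigr)\Bigr|^s<\infty .
\end{equation}
It states that \eqref{e:in} implies \eqref{e:out} if $\sum_k|a_k|^r<\infty$ for some $r\in(0,1]$ with $r<\alpha$,
and if either all $a_k\ge0$ or $X$ is continuous. For $\alpha<1$, condition \eqref{a:old2} may be replaced by
$nc_n=O(b_n)$. That paper asks how far the restriction on the signs can be relaxed. \cite{krizmanic22} proved
$M_2$ convergence under \eqref{a:ps}, also with random coefficients, for a class of strongly mixing innovations
whose large values do not cluster. For $\alpha\ge1$ his treatment of infinitely many coefficients relies on the
approximation argument of \cite{tyran10}.

We examine both the restriction on the signs and condition \eqref{a:old2}. Fix $r\in(0,1]$, and let $\ell^r$ be
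the space of sequences $u=\{u_k\colon k\in\mathbb Z\}$ with $|u|_r:=\sum_k|u_k|^r<\infty$. For a random variable
$Y$ set
\[
\Nr(Y)=\sup_{x>0}x^r\,\E\min\{|Y|/x,1\}.
\]
Then $\mathcal N_1(Y)=\E|Y|$ and $\sup_x x^r\Pr(|Y|>x)\le\Nr(Y)\le\E|Y|^r$. For $r<1$, integration of the tail gives
$\Nr(Y)\le(1-r)^{-1}\sup_xx^r\Pr(|Y|>x)$. Since $y\mapsto\min\{y,1\}$ is subadditive,
\begin{equation}\label{e:sub}
\Nr\Bigl(\sum_k|u_kY_k|\Bigr)\le\sum_k|u_k|^r\Nr(Y_k).
\end{equation}
This is the familiar addition rule for weak type estimates \citep{stw81}. Our assumption on the marginal laws is
\begin{equation}\label{a:marg}
\sup_j\Nr(\xi_j)<\infty .
\end{equation}
By \eqref{e:sub}, it makes the series \eqref{e:Z} a.s.\ absolutely convergent for all $a\in\ell^r$. Let $X_n^u$
denote the process $X_n$ built from the coefficients $u$. In place of \eqref{a:old2} we use
\begin{equation}\label{a:B}
\lim_{x\to\infty}\,\sup_n\,\sup_{|u|_r\le1}\Pr(\|X_n^u\|_1>x)=0 .
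\end{equation}
By \eqref{e:sub} again, \eqref{a:B} holds whenever
\begin{equation}\label{a:B1}
\sup_{n,k}\Nr(S^*_{n,k}/b_n)<\infty,\qquad\text{where}\quad
S^*_{n,k}=\max_{l\le n}\Bigl|\sum_{j=1}^l(\xi_{j-k}-c_n)\Bigr| .
\end{equation}
The first theorem requires no stationarity, mixing or regular variation.

\begin{theorem}\label{th:1}
Let $r\in(0,1]$ and assume \eqref{e:in} and \eqref{a:marg}. If \eqref{a:B} holds, then the following statements
are true for every $a\in\ell^r$.
\begin{enumerate}
\item[\rm(i)] The convergence \eqref{e:out} holds if and only if, for all $h,T\in\mathbb N$,
\begin{equation}\label{a:sign}
\frac1{b_n^2}\max_{1\le j\le nT}(Z_jZ_{j+h})^-\to0\quad\text{in probability}.
\end{equation}
This is the case if the nonzero $a_k$ have one sign or if $X$ has continuous paths.
\item[\rm(ii)] Condition \eqref{a:ps} implies $X_n\overset{M_2}{\Longrightarrow}AX$.
\item[\rm(iii)] Suppose that $W_n\overset{J_1}{\Longrightarrow}X$ and that $X$ has a jump with positive
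probability. Then \eqref{e:out} holds only if the nonzero $a_k$ have one sign, and
$X_n\overset{M_2}{\Longrightarrow}AX$ only if \eqref{a:ps} holds.
\end{enumerate}
If \eqref{a:B} fails, then there is a nonnegative $a\in\ell^r$ for which $\|X_n\|_1$ is not bounded in probability,
so that $X_n$ converges in none of the Skorohod topologies.
\end{theorem}

\begin{remark}
Condition \eqref{a:sign} is modelled on the assumption of \cite{basrak12} that the tail process has no two values
of opposite sign. Here no tail process has to exist, and no anticlustering condition is imposed. Under
\eqref{e:in} alone, \eqref{a:sign} depends on the innovations as well as on the coefficients. For instance, let
$\zeta_j$ be i.i.d.\ symmetric $\alpha$-stable, $\alpha<2$, and let $Z_j=\xi_j-\xi_{j-1}+\xi_{j-2}$. Then
\eqref{a:sign} fails for $\xi_j=\zeta_j$. It holds for $\xi_j=\zeta_j+\zeta_{j-1}$, because then
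$Z_j=\zeta_j+\zeta_{j-3}$.
\end{remark}

We prove Theorem~\ref{th:1} in Section~\ref{s:1}. The next corollary shows that it contains Theorem~1 of
\cite{tyran10}, and that it reaches the endpoint $r=\alpha$ for power tails with $\alpha<1$. For i.i.d.\ innovations
this endpoint is covered by \cite{balan16}.

\begin{corollary}\label{c:old}
Conditions \eqref{a:marg} and \eqref{a:B1} hold in each of the following cases.
\begin{enumerate}
\item[\rm(a)] The $\xi_j$ are identically distributed, \eqref{a:old1} holds, $r<\alpha$, and either \eqref{a:old2}
holds or else $\alpha<1$ and $nc_n=O(b_n)$.
\item[\rm(b)] $r=\alpha<1$, $\sup_j\Pr(|\xi_j|>x)=O(x^{-\alpha})$, $b_n=n^{1/\alpha}$ and $c_n=0$.
\end{enumerate}
\end{corollary}
\begin{proof}
In case (a), Karamata's theorem \citep[p.~579]{feller71} gives $\E|\xi_1|^r<\infty$ and
$n\E(|\xi_1|^rI(|\xi_1|>b_n))=O(b_n^r)$. So the innovations exceeding $b_n$ in absolute value contribute to
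$S^*_{n,k}/b_n$ a term with bounded $r$th moment. The truncated innovations contribute a term with bounded first
moment. This follows from \eqref{a:old2} or, when $\alpha<1$, from $n\E(|\xi_1|I(|\xi_1|\le b_n))+n|c_n|=O(b_n)$.
In case (b), the tail bound gives \eqref{a:marg}, and $\Nr(S^*_{n,k}/b_n)\le\sup_j\Nr(\xi_j)$ by \eqref{e:sub}.
\end{proof}

We next ask when the limit theorem \eqref{e:in} itself implies \eqref{a:B}, so that no maximal inequality has to
be checked. Let the innovations be strictly stationary, put $\F_0=\sigma(\xi_j\colon j\le0)$ and
$\F^m=\sigma(\xi_j\colon j\ge m)$, and denote the strong mixing coefficients by
\[
\alpha_\xi(m)=\sup\{|\Pr(B\cap B')-\Pr(B)\Pr(B')|\colon B\in\F_0,\ B'\in\F^m\}.
\]
We take $\alpha\in[1,2]$, the range in which \cite{tyran10} needs \eqref{a:old2}. Let $b_n=b(n)$, where
$b\colon[1,\infty)\to(0,\infty)$ is increasing and regularly varying with index $1/\alpha$. We call $b$ a
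\emph{norming function of index} $\alpha$ if there are i.i.d.\ symmetric variables $\zeta_j$ for which
$(\zeta_1+\dots+\zeta_n)/b_n$ tends in distribution to a nondegenerate $\alpha$-stable law. This last requirement
is a restriction only for $\alpha=2$. Given numbers $\gamma_1\ge\gamma_2\ge\dots>0$ tending to zero, define for
$n,K\in\mathbb N$
\[
m_K=\min\{m\ge1\colon\gamma_m\le1/K\},\qquad \Lambda(n,K)=\sum_{j=1}^nb(nK/j),
\]
and consider the condition
\begin{equation}\label{a:R}
\sup_{n,K}R(n,K)<\infty,\qquad\text{where}\quad R(n,K)=\frac{\min\{\Lambda(n,K),\,b(Km_K)\}}{K^{1/r}\,b(n)} .
\end{equation}

\begin{theorem}\label{th:2}
Let $b$ be a norming function of index $\alpha\in[1,2]$, and let $r\in(0,1]$, $r<\alpha$.
\begin{enumerate}
\item[\rm(i)] Suppose that \eqref{a:R} holds. Let $\{\xi_j\}$ be a strictly stationary sequence satisfying
\eqref{e:in}, $\alpha_\xi(m)=O(\gamma_m)$ and
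\begin{equation}\label{a:tail}
\sup_n n\Pr(|\xi_1|>b_n)<\infty .
\end{equation}
Then \eqref{a:marg} and \eqref{a:B1} hold. Hence statements {\rm(i)--(iii)} of Theorem~\ref{th:1} are true for all
$a\in\ell^r$.
\item[\rm(ii)] Suppose that \eqref{a:R} fails, and take $c_n=0$. Then there is a strictly stationary sequence
$\{\xi_j\}$ with the following properties: $\alpha_\xi(m)\le\gamma_m$ for all $m$; the law of $\xi_1$ is symmetric
and attracted to an $\alpha$-stable law with norming $b_n$; and $W_n$ converges in the $J_1$ topology to an
$\alpha$-stable L\'evy process. Nevertheless, $\|X_n\|_1$ is not bounded in probability for some nonnegative
$a\in\ell^r$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{s:2}. Condition \eqref{a:tail} follows from \eqref{a:old1}, and the sequence in
part (ii) satisfies \eqref{a:old1}. Thus \eqref{a:old2} can be deleted from the theorem of \cite{tyran10}, for all
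stationary innovations with $\alpha_\xi(m)\le\gamma_m$, if and only if \eqref{a:R} holds.

We shall often use Potter's bounds \citep[Theorem~1.5.6]{bgt87}: for every $\delta>0$ there is a constant $C$ with
\begin{equation}\label{e:potter}
C^{-1}y^{1/\alpha-\delta}\le b(xy)/b(x)\le Cy^{1/\alpha+\delta},\qquad x,y\ge1 .
\end{equation}
Together with the monotonicity of $b$ they give
\begin{equation}\label{e:cons}
b(4Kn)\le CK^{1/r}b(n)\quad\text{and, if }\alpha>1,\quad nb(K)\le\Lambda(n,K)\le Cnb(K).
\end{equation}
In particular, $R(n,K)$ is always bounded on the set where $m_K<4n$. Condition \eqref{a:R} can now be made explicit.

\begin{corollary}\label{c:rate}
In the setting of Theorem~\ref{th:2}, put
\[
\theta=\frac{r(\alpha-1)}{\alpha(\alpha-r)},
\]
so that $\theta=1/\alpha$ when $r=1$. If $b(x)=x^{1/\alpha}$, then \eqref{a:R} is equivalent to
\[
\gamma_m=O(m^{-\theta})\quad\text{for }1<\alpha\le2,\qquad\qquad
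\gamma_m=O\bigl((\log m)^{-r/(1-r)}\bigr)\quad\text{for }\alpha=1 .
\]
For a general norming function, \eqref{a:R} holds if $\gamma_m=O(m^{-\theta'})$ for some $\theta'>\theta$.
\end{corollary}
\begin{proof}
Let $b(x)=x^{1/\alpha}$, and write $\asymp$ for equality up to constant factors. If $\alpha>1$, then
\[
\sup_nR(n,K)\asymp K^{1/\alpha-1/r}\sup_n n^{-1/\alpha}\min\{n,m_K^{1/\alpha}\}
\asymp K^{1/\alpha-1/r}m_K^{(\alpha-1)/\alpha^2}.
\]
This is bounded exactly when $m_K=O(K^{1/\theta})$. If $\alpha=1$, then $\Lambda(n,K)\asymp nK\log(2n)$ and
\[
\sup_nR(n,K)\asymp K^{1-1/r}\sup_n\min\{\log(2n),m_K/n\}\asymp K^{1-1/r}\log(2m_K).
\]
Inverting the resulting bounds on $m_K$ gives the two rates. For the last assertion it is enough to consider
$n\le m_K=O(K^{1/\theta'})$. All arguments of $b$ in $R(n,K)$ are then bounded by a constant times a fixed power of
$K$. Hence $R(n,K)\le K^{1/\alpha-1/r+o(1)}m_K^{(\alpha-1)/\alpha^2}$ as $K\to\infty$, and this tends to zero.
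\end{proof}

Under $\rho$-mixing no rate is needed; see Theorem~\ref{th:3} in Section~\ref{s:final}.

\section{Proof of Theorem \ref{th:1}}\label{s:1}

As in \cite{peligradutev06} and \cite{tyran10}, we begin by truncating the coefficients. We let the truncation
level grow with $n$, because a fixed truncation need not preserve \eqref{a:sign}. Set $W_n(t)=0$ for $t<0$.

\begin{lemma}\label{l:appr}
Assume \eqref{a:marg} and \eqref{a:B}, and let $a\in\ell^r$. There are integers $k_n\to\infty$ with $k_n/n\to0$ such
that the processes
\[
V_n(t)=\sum_{|k|\le k_n}a_kW_n(t-k/n)
\]
satisfy $\|X_n-V_n\|_T\to0$ in probability for every $T>0$.
\end{lemma}
\begin{proof}
Since $b_n\to\infty$ and $c_n/b_n\to0$, we can let $k_n\to\infty$ so slowly that $k_n/n\to0$ and
$\eta_n:=b_n^{-1}\sum_{|j|\le k_n}|\xi_j-c_n|\to0$ in probability. Put $u^{(n)}_k=a_kI(|k|>k_n)$. For $|k|\le k_n$,
the sum $b_n^{-1}\sum_{j=1}^{[nt]}(\xi_{j-k}-c_n)$ differs from $W_n(t-k/n)$ by at most $\eta_n$. Therefore
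\[
\|X_n-V_n\|_T\le\|X_n^{u^{(n)}}\|_T+\eta_n\sum_k|a_k| .
\]
For an integer $i\ge0$ we have $X_n^u(i+t)-X_n^u(i)=X_n^{u'}(t)$, where $u'_k=u_{k+in}$ and thus $|u'|_r=|u|_r$. So
\eqref{a:B} remains true with $\|\cdot\|_T$ in place of $\|\cdot\|_1$. As $X_n^u$ is linear in $u$ and
$|u^{(n)}|_r\to0$, it follows that $\|X_n^{u^{(n)}}\|_T\to0$ in probability.
\end{proof}

We need the following descriptions of convergence in $\D$. Let $\Gamma_t(\psi)$ be the closed interval with
endpoints $\psi(t-)$ and $\psi(t)$, where $\psi(0-)=\psi(0)$.
\begin{enumerate}
\item[(P1)] $\psi_n\to\psi$ in $M_2$ if and only if $\operatorname{dist}(\psi_n(t_n),\Gamma_t(\psi))\to0$ whenever
$t_n\to t\in[0,\infty)$.
\item[(P2)] $\psi_n\to\psi$ in $M_1$ if and only if $\psi_n\to\psi$ in $M_2$ and
$\liminf_n\Delta\psi(t)(\psi_n(t_n)-\psi_n(s_n))\ge0$ whenever $s_n\le t_n$ and both tend to $t$.
\item[(P3)] If $\psi_n\to\psi$ in $J_1$ and $\Delta\psi(t)\ne0$, then there are $\tau_n\to t$ with
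$\Delta\psi_n(\tau_n)\to\Delta\psi(t)$. Moreover, for $t_n\to t$, the values $\psi_n(t_n)$ tend to $\psi(t-)$ if
$t_n<\tau_n$, and to $\psi(t)$ if $t_n\ge\tau_n$.
\end{enumerate}
The first two are sequential forms of the local criteria in \citet[Theorems~12.11.1 and 12.5.1]{whitt02}. For the
third see \citet[Proposition~VI.2.1]{jacodshiryaev03}. By (P1), an $M_2$ convergent sequence is uniformly bounded on
bounded intervals.

Call $\psi$ an \emph{$n$-step function} if it is constant on each interval $[j/n,(j+1)/n)$. For such $\psi$ put
\[
\Theta_{n,h,T}(\psi)=\max_{1\le j\le nT}\bigl(\Delta\psi(j/n)\,\Delta\psi((j+h)/n)\bigr)^- .
\]
In the next two lemmas, $n$ may run through any infinite subset of $\mathbb N$.

\begin{lemma}\label{l:nec}
If $\psi_n$ are $n$-step functions and $\psi_n\to\psi$ in $M_1$, then $\Theta_{n,h,T}(\psi_n)\to0$ for all
$h,T\in\mathbb N$.
\end{lemma}
\begin{proof}
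Let the maximum be attained at $j_n$. Passing to a subsequence, we may assume that $j_n/n\to t$. By (P1), the jumps
of $\psi_n$ at $j_n/n$ and $(j_n+h)/n$ are bounded, and they tend to zero if $\Delta\psi(t)=0$. Otherwise (P2) shows
that each of their limit points is zero or has the sign of $\Delta\psi(t)$. In both cases the negative part of their
product tends to zero.
\end{proof}

\begin{lemma}\label{l:det}
Let $w_n$ be $n$-step functions that vanish on $(-\infty,1/n)$, and suppose that $w_n\to w$ in $M_1$. Let
$\sum_k|a_k|<\infty$, $k_n\to\infty$, $k_n/n\to0$, and put $v_n(t)=\sum_{|k|\le k_n}a_kw_n(t-k/n)$.
\begin{enumerate}
\item[\rm(a)] If $t_n\to t$ and $\Delta w(t)=0$, then $v_n(t_n)\to Aw(t)$.
\item[\rm(b)] If \eqref{a:ps} holds, then $v_n\to Aw$ in $M_2$.
\item[\rm(c)] If $w$ is continuous, or the nonzero $a_k$ have one sign, or $\Theta_{n,h,T}(v_n)\to0$ for all
$h,T\in\mathbb N$, then $v_n\to Aw$ in $M_1$.
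\item[\rm(d)] If $w_n\to w$ in $J_1$ and $\Delta w(t)\ne0$, then there are $\tau_n\in n^{-1}\mathbb Z$ with
$\tau_n\to t$ such that $v_n(\tau_n+h/n)\to Aw(t-)+A_h\Delta w(t)$ for every $h\in\mathbb Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $t_n\to t\ge0$. Since $v_n$ is an $n$-step function, we may assume that $t_n\in n^{-1}\mathbb Z$. By (P1) and
the diagonal procedure, every subsequence has a further subsequence along which all the limits
\[
Q_h=\lim_n w_n(t_n+h/n)\in\Gamma_t(w),\qquad h\in\mathbb Z,
\]
exist. This includes $t=0$, because $w(0)=0$. The $w_n$ are locally uniformly bounded and $k_n/n\to0$, so dominated
convergence gives, along the same subsequence,
\[
v_n(t_n+h/n)\to G_h:=\sum_ka_kQ_{h-k}.
\]
If $\Delta w(t)=0$, then $G_0=Aw(t)$, which proves (a). Consequently, the conditions in (P1) and (P2) have to be
checked for $v_n$ only at jump points $t$ of $w$.

Fix such a point. By changing the signs of $w_n,w$ or of $a$, we may assume that $\Delta w(t)>0$ and $A\ge0$. By
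(P2) the sequence $Q$ is nondecreasing. Denote its limits by $Q_{\pm\infty}$. Then $G_h\to AQ_{\pm\infty}$ as
$h\to\pm\infty$, and a change in the order of summation gives
\begin{equation}\label{e:G}
G_h=AQ_{-\infty}+\sum_i(Q_i-Q_{i-1})A_{h-i}.
\end{equation}
Under \eqref{a:ps}, formula \eqref{e:G} yields
\begin{equation}\label{e:between}
Aw(t-)\le AQ_{-\infty}\le G_0\le AQ_{\infty}\le Aw(t).
\end{equation}
This proves (b).

Under the second or the third assumption in (c), no two increments $G_h-G_{h-1}$ have opposite signs. Hence $G$ is
monotone, and it is nondecreasing since $AQ_{-\infty}\le AQ_\infty$. So \eqref{e:between} holds again, and
$v_n\to Aw$ in $M_2$. To check (P2), take a second sequence $t_n'\ge t_n$ in $n^{-1}\mathbb Z$ with $t_n'\to t$.
Pass to a subsequence along which the corresponding limits $Q',G'$ also exist, and along which $n(t_n'-t_n)$ either
equals a constant $d\ge0$ or tends to infinity. In the first case $G_0'=G_d\ge G_0$. In the second case (P2),
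applied to $w_n$, gives $Q_h\le Q'_{h'}$ for all $h,h'$. Then \eqref{e:between} shows that
\[
G_0\le AQ_\infty\le AQ'_{-\infty}\le G_0'.
\]
This proves (c). For (d), take $\tau_n$ from (P3). For large $n$ it is a jump point of $w_n$, so it lies in
$n^{-1}\mathbb Z$. With $t_n=\tau_n$ we have $Q_h=w(t-)+\Delta w(t)I(h\ge0)$ along the whole sequence, and
\eqref{e:G} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
Assume \eqref{a:B}. By the Skorohod representation theorem there are copies $w_n$ of $W_n$ and $w$ of $X$ with
$w_n\to w$ a.s.\ in $M_1$. In part (iii) we may take this convergence in $J_1$. Define $v_n$ as in
Lemma~\ref{l:det}, with $k_n$ from Lemma~\ref{l:appr}, so that $v_n$ has the law of $V_n$. On bounded intervals the
$M_1$ and $M_2$ metrics are dominated by the uniform metric. Hence, by Lemma~\ref{l:appr}, $X_n$ and $v_n$ have the
same weak limits in either topology. Moreover, for every $T$ the variables $\|V_n\|_T$ are bounded in probability,
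and $\max_{1\le j\le nT}|Z_j/b_n-\Delta V_n(j/n)|\to0$ in probability. Therefore \eqref{a:sign} is equivalent to
\begin{equation}\label{e:theta}
\Theta_{n,h,T}(v_n)\to0\quad\text{in probability for all }h,T\in\mathbb N .
\end{equation}

If \eqref{e:theta} holds, then every subsequence has a further subsequence along which it holds a.s.\ for all $h,T$.
Along the latter, $v_n\to Aw$ a.s.\ in $M_1$ by Lemma~\ref{l:det}(c). This gives \eqref{e:out}. Conversely, if
\eqref{e:out} holds, we apply Lemma~\ref{l:nec} to a Skorohod representation of the convergence
$V_n\overset{M_1}{\Longrightarrow}AX$ and obtain \eqref{e:theta}. The last sentence of (i) follows from
Lemma~\ref{l:det}(c), and (ii) follows from Lemma~\ref{l:det}(b).

We turn to (iii). At each jump point $t$ of $w$, Lemma~\ref{l:det}(d) gives
$\Delta v_n(\tau_n+k/n)\to a_k\Delta w(t)$. So \eqref{e:theta} fails if $a_ka_{k+h}<0$ for some $k$ and $h$.

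Now suppose that \eqref{a:ps} fails at some $k$. Then $Aw(t-)+A_k\Delta w(t)\notin\Gamma_t(Aw)$ at each jump point
$t$ of $w$. Fix a countable dense set of times at which $w$ is a.s.\ continuous. For $s<s'$ in this set and
$\sigma=\pm1$, put $\Phi(\psi)=\sup_{s\le t\le s'}\sigma\psi(t)$. By Lemma~\ref{l:det}(a),
\[
\liminf_n\Phi(v_n)\ge\Phi(Aw)\quad\text{a.s.}
\]
If $w$ has a jump, then Lemma~\ref{l:det}(d) shows that the inequality is strict for one value of $\sigma$ and all
$s,s'$ that enclose the jump closely enough. There are only countably many triples $(s,s',\sigma)$, so for one of them
it is strict with positive probability. Fatou's lemma then gives
$\liminf_n\E\arctan\Phi(v_n)>\E\arctan\Phi(Aw)$. By (P1), $\Phi$ is $M_2$ continuous at almost every path of $Aw$.
Hence $v_n$ does not converge weakly to $Aw$ in $M_2$.

It remains to prove the last assertion. The space $\ell^r$ is complete for the metric $|u-u'|_r$. Each map
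$u\mapsto X_n^u$ is linear, with values in the topological vector space of c\`adl\`ag processes on $[0,1]$ under
uniform convergence in probability. It is continuous by \eqref{e:sub} and \eqref{a:marg}. Suppose that
$\{\|X_n^u\|_1\colon n\in\mathbb N\}$ is bounded in probability for every nonnegative $u\in\ell^r$. Taking
differences, we get the same for every $u\in\ell^r$. By the Banach--Steinhaus theorem \citep[Theorem~2.6]{rudin91},
a pointwise bounded family of continuous linear maps on an $F$-space is equicontinuous. So for each $\ve>0$ there is
$\delta>0$ such that $\Pr(\|X_n^u\|_1>1)\le\ve$ for all $n$ and all $u$ with $|u|_r\le\delta$. After rescaling $u$,
this is \eqref{a:B}.
\end{proof}

\section{Proof of Theorem \ref{th:2}}\label{s:2}

In this section the innovations are strictly stationary, and $S_n^*=S^*_{n,0}=b_n\|W_n\|_1$. The letter $C$ denotes
constants that do not depend on $n$, $N$, $K$ or $i$. If \eqref{e:in} holds, then for each $\delta\in(0,1/4]$ there
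is $\lambda>0$ with
\begin{equation}\label{e:lambda}
\Pr(S_N^*>\lambda b_N)\le\delta\quad\text{for all }N\in\mathbb N .
\end{equation}
We derive two tail estimates from \eqref{e:lambda}. The first one does not use mixing.

\begin{lemma}\label{l:marg}
If \eqref{a:tail} and \eqref{e:lambda} hold, then $\Pr(S_n^*>C\Lambda(n,K))\le3/K$ for all $n,K\in\mathbb N$.
\end{lemma}
\begin{proof}
By \eqref{a:tail} and \eqref{e:potter}, there is $C_0$ such that the variables $Y_j=|\xi_j|/C_0$ satisfy
$\Pr(Y_j>b(y))\le1/y$ for all $y\ge1$. The function $\phi(y)=\min\{y,b(nK)\}I(y>b(K))$ is nondecreasing, so
\[
n\E\phi(Y_1)\le n\int_0^{1/K}\min\{b(1/z),b(nK)\}\,dz
\le\frac1K\Bigl(b(nK)+\sum_{j=1}^{n-1}b(nK/j)\Bigr)\le\frac{2\Lambda(n,K)}K .
\]
Outside an event of probability at most $1/K$ we have $Y_j\le b(nK)$, and hence $Y_j\le b(K)+\phi(Y_j)$, for all
$1\le j\le n$. Since $nb(K)\le\Lambda(n,K)$, Markov's inequality gives
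\begin{equation}\label{e:abs}
\Pr\Bigl(\sum_{j=1}^n|\xi_j|>2C_0\Lambda(n,K)\Bigr)\le\frac3K .
\end{equation}
By \eqref{e:abs} with $K=6$ and \eqref{e:lambda}, the inequalities $\sum_{j=1}^n|\xi_j|\le2C_0\Lambda(n,6)$ and
$S_n^*\le\lambda b_n$ hold together with positive probability. Thus
$n|c_n|\le2C_0\Lambda(n,6)+\lambda b_n\le C\Lambda(n,1)$. The lemma now follows from \eqref{e:abs}.
\end{proof}

The second estimate is a first entrance argument of the kind used for the inequalities of Ottaviani and
Hoffmann-J{\o}rgensen. It compares the sums over $n$ terms with those over a much longer stretch. We write
$\rho(m)$ for the maximal correlation between $L^2(\F_0)$ and $L^2(\F^m)$.

\begin{lemma}\label{l:block}
Let $b_n$ be nondecreasing and assume \eqref{e:lambda} with $\delta\le1/4$. Then, for all $n,m,K\in\mathbb N$,
\[
\Pr(S_n^*>5\lambda b_{K(n+m)})\le K^{-1}+2\alpha_\xi(m).
\]
If $K=2^i$ and $\rho(m)\le\delta$, then this probability is also at most $(2-2\delta)^{-i}$.
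\end{lemma}
\begin{proof}
Put $N=K(n+m)$ and
\[
E_q=\Bigl\{\max_{l\le n}\Bigl|\sum_{j=1}^l(\xi_{q(n+m)+j}-c_N)\Bigr|>2\lambda b_N\Bigr\},\qquad 0\le q<K.
\]
These events have a common probability $p$. Their union is contained in $\{S_N^*>\lambda b_N\}$, so it has
probability at most $\delta$. We claim that
\begin{equation}\label{e:p}
\Pr(S_n^*>5\lambda b_N)\le p.
\end{equation}
For $p>1/2$ this follows from \eqref{e:lambda}. For $p\le1/2$, the event $\{S_n^*\le\lambda b_n\}\setminus E_0$ is
nonempty, which forces $n|c_N-c_n|\le3\lambda b_N$. Then $\{S_n^*>5\lambda b_N\}\subset E_0$, and \eqref{e:p} holds.

The complement of $\bigcup_{q'<q}E_{q'}$ has probability at least $3/4$, and it is separated from $E_q$ by at least
$m$ time steps. Therefore
\[
\frac14\ge\sum_{q=0}^{K-1}\Pr\Bigl(E_q\setminus\bigcup_{q'<q}E_{q'}\Bigr)\ge K\Bigl(\frac34p-\alpha_\xi(m)\Bigr),
\]
which gives the first bound. For the second, let $p_l=\Pr(E_0\cup\dots\cup E_{2^l-1})$ for $0\le l\le i$. Then
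$p_l\le\delta$, and splitting a union into two halves gives
$p_{l+1}\ge2p_l-p_l^2-\rho(m)p_l\ge(2-2\delta)p_l$. Hence $p=p_0\le(2-2\delta)^{-i}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}(i)]
Since $r<\alpha$, \eqref{a:tail} gives $\E|\xi_1|^r<\infty$, and so \eqref{a:marg} holds. Apply Lemma~\ref{l:marg}
and Lemma~\ref{l:block} with $m=m_K$. As $b(x+y)\le C(b(x)+b(y))$, we get
\begin{equation}\label{e:quant}
\Pr(S_n^*>Cx_{n,K})\le C/K,\qquad\text{where}\quad x_{n,K}=b(Kn)+\min\{\Lambda(n,K),b(Km_K)\}.
\end{equation}
By \eqref{a:R} and \eqref{e:cons}, $x_{n,K}\le CK^{1/r}b_n$. Hence $\sup_{n,x}x^r\Pr(S_n^*>xb_n)<\infty$. For $r<1$
this is \eqref{a:B1}.

For $r=1$ we need a bound on the first moment. In this case $\alpha>1$, and we fix $\beta\in(1/\alpha,1)$. For an
integer $D\ge1$, \eqref{a:R} and \eqref{e:potter} give
\[
\min\{\Lambda(DK,K),b(Km_K)\}\le CD^\beta Kb(K),
\]
with $C$ independent of $D$. On the other hand, $\Lambda(DK,K)\ge DKb(K)$. For a large fixed $D$ the minimum must
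therefore be $b(Km_K)$, and we conclude that $b(Km_K)\le CKb(K)$ for all $K$. With \eqref{e:cons} this yields
\[
x_{n,K}\le C\bigl(K^\beta b_n+\min\{n,K\}\,b(K)\bigr).
\]
Summing \eqref{e:quant} over $K=2^i$ and using \eqref{e:potter}, we obtain
\[
\E S_n^*\le C\sum_{i\ge0}2^{-i}x_{n,2^i}
\le C\Bigl(b_n+\sum_{2^i\le n}b(2^i)+n\sum_{2^i>n}2^{-i}b(2^i)\Bigr)\le Cb_n .\qedhere
\]
\end{proof}

For part (ii) we add rare oscillating stretches to an i.i.d.\ sequence. Perturbation by rare coboundaries is a known
source of mixing counterexamples; see \cite{giraudovolny14}, where it destroys the invariance principle. Here the
perturbation must preserve the limit theorem for the innovations and become visible only after filtering.

\begin{proof}[Proof of Theorem~\ref{th:2}(ii)]
Put $\ve_i=2^{-i-1}$ for $i\ge1$. The function $R$ is unbounded, but it is bounded where $m_K<4n$. So we can choose
$n_i,K_i$ with
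\begin{equation}\label{e:choice}
m_{K_i}\ge4n_i\quad\text{and}\quad\ve_i^{1+1/r}R(n_i,K_i)\ge i .
\end{equation}
We omit the index $i$ whenever it is fixed.

\emph{Construction.} Define
\[
L=2n[m_K/(4n)],\qquad H=\ve\min\{\Lambda(n,K),b(Km_K)\},\qquad p=\frac{\ve}{KL}.
\]
Then $L\ge2n$ and $m_K/4\le L\le m_K/2$. For $1\le l\le n$ let $g_l=Hb(nK/l)/\Lambda(n,K)$ if $\alpha<2$, and
$g_l=H/n$ if $\alpha=2$. In both cases $g_1\ge\dots\ge g_n>0$ and $g_1+\dots+g_n=H$. Extend $g$ to
$\{1,\dots,L\}$ by the rule $g_{l+n}=-g_l$. Let $\omega_j$, $j\in\mathbb Z$, be i.i.d., equal to $1$ and $-1$ with
probability $p/2$ each and to $0$ otherwise. Put
\[
\widetilde\omega_j=\omega_jI(\omega_{j-1}=\dots=\omega_{j-L+1}=0),\qquad
f_j=\sum_{l=1}^Lg_l\widetilde\omega_{j-l}.
\]
The nonzero terms of $\widetilde\omega$ are at least $L$ steps apart. So $f$ consists of nonoverlapping copies of
$\pm(g_1,\dots,g_L)$ and is zero elsewhere. Each copy has sum zero, and hence every sum of consecutive $f_j$ is at
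most $2H$ in absolute value. The variable $f_j$ depends only on $\omega_{j-2L+1},\dots,\omega_{j-1}$, and
$\Pr(f_j\ne0)\le Lp\le\ve$.

Carry out this construction independently for each $i$, and independently of the sequence $\{\zeta_j\}$ from the
definition of a norming function. Set
\[
F_j=\sum_{i\ge1}f_j^{(i)},\qquad \xi_j=\zeta_j+F_j .
\]
By the Borel--Cantelli lemma the sum has a.s.\ finitely many nonzero terms. The sequence $\{\xi_j\}$ is strictly
stationary and symmetric.

\emph{Mixing.} Fix $m\ge1$. Let $\xi_j'$ be obtained from $\xi_j$ by replacing every $\omega_l^{(i)}$ with $l\le0$
by zero. Then $\{\xi'_j\colon j\ge m\}$ is independent of $\F_0$. It coincides with $\{\xi_j\colon j\ge m\}$ unless
$\omega_l^{(i)}\ne0$ for some $i$ with $2L_i>m$ and some $l$ with $-2L_i<l\le0$. For such $i$ we have $m<m_{K_i}$,
that is, $1/K_i<\gamma_m$. So the exceptional event has probability at most
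\[
\sum_{i\colon 2L_i>m}2L_ip_i=\sum_{i\colon 2L_i>m}\frac{2\ve_i}{K_i}\le\gamma_m .
\]
Let $B\in\F_0$ and $B'\in\F^m$, and let $B''$ be the event that corresponds to $B'$ for the sequence $\xi'$. Then
\[
|\Pr(B\cap B')-\Pr(B)\Pr(B')|=\bigl|\E\bigl[(I(B)-\Pr(B))(I(B')-I(B''))\bigr]\bigr|\le\gamma_m .
\]

\emph{The limit theorem for the innovations.} Fix $i$. If $N\le KL$, then $f_1=\dots=f_N=0$ outside an event of
probability at most $(N+L)p\le2\ve$. If $N>KL$, then $2H\le2\ve b(4N)\le C\ve b_N$. Thus, for all $i$ and $N$,
\[
\Pr\Bigl(\max_{l\le N}\Bigl|\sum_{j=1}^lf_j^{(i)}\Bigr|>C\ve_ib_N\Bigr)\le2\ve_i .
\]
Consequently, for any $i_0$, with probability at least $1-2\sum_{i>i_0}\ve_i$,
\[
\frac1{b_N}\max_{l\le N}\Bigl|\sum_{j=1}^lF_j\Bigr|\le\frac2{b_N}\sum_{i\le i_0}H_i+C\sum_{i>i_0}\ve_i .
\]
So the left-hand side tends to zero in probability. Since $b$ varies regularly, the contribution of $F$ to $W_n$ is
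uniformly negligible on each bounded interval. The normalized partial sums of $\{\zeta_j\}$ converge in $J_1$ to an
$\alpha$-stable L\'evy process \citep{skorohod57}, and therefore so does $W_n$.

\emph{The marginal law.} Put $\nu_N(Y)=(N\E\min\{Y^2/b_N^2,1\})^{1/2}$. This functional is countably subadditive by
Minkowski's inequality. For fixed $i$,
\[
\nu_N(f_0)^2\le\frac{\ve N}{nK}\sum_{l=1}^n\min\{g_l^2/b_N^2,1\}.
\]
If $\alpha<2$, then $g_l\le b(nK/l)$, and by \eqref{e:potter} the right-hand side is at most
\[
\ve N\int_0^1\min\{b(1/z)^2/b_N^2,1\}\,dz\le C\ve .
\]
If $\alpha=2$, then $g_l\le Cb_K$ by \eqref{e:cons}, and the right-hand side is at most
$C\ve(N/K)\min\{b_K^2/b_N^2,1\}$. This is again at most $C\ve$, because $b_N^2/N\asymp\E\min\{\zeta_1^2,b_N^2\}$ and
the latter is nondecreasing in $N$. In both cases $\sum_i\sup_N\nu_N(f_0^{(i)})<\infty$.

If $\E\zeta_1^2=\infty$, then $b_N^2/N\to\infty$. Each $f_0^{(i)}$ is bounded, so $\nu_N(f_0^{(i)})\to0$, and
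dominated convergence gives $\nu_N(F_0)\to0$. By truncation and Chebyshev's inequality, the sum of $N$ independent
copies of the symmetric variable $F_0$ is then $o(b_N)$ in probability. So $\xi_0$ is attracted to the same law as
$\zeta_0$, with the same norming. If $\E\zeta_1^2<\infty$, then $\alpha=2$ and $b_N^2/N$ has a finite positive
limit. The bound on $\nu_N(F_0)$ then gives $\E\xi_0^2<\infty$, and $\xi_0$ is attracted to a normal law with
norming $b_N$. In either case $\E|\xi_0|^r<\infty$, so \eqref{a:marg} holds.

\emph{Failure of \eqref{a:B}.} Fix $i$ and let $\kappa=K/\ve$, which is an integer. Put $u_k=\kappa^{-1/r}$ for
$k=3Lq$ with $0\le q<\kappa$, and $u_k=0$ otherwise. Then $|u|_r=1$ and
\[
\kappa^{1/r}b_nX_n^u(1)=Y+\sum_{q=0}^{\kappa-1}B_q,\qquad B_q=\sum_{j=1}^nf_{j-3Lq},
\]
where $Y$ collects the contributions of $\zeta$ and of the $f^{(i')}$ with $i'\ne i$. The variables
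$Y,B_0,\dots,B_{\kappa-1}$ are independent and symmetric, and the $B_q$ have a common law.

Consider the integers $s=dn+s'$ with $0\le d\le L/n-2$ and $3n/4\le s'\le n$. There are at least
$(L/n-1)n/4\ge L/8$ of them, and they lie in $[1,L-n]$. On the event $\{\widetilde\omega_{-s}\ne0\}$,
\[
|B_0|=|g_{s+1}+\dots+g_{s+n}|=|H-2(g_1+\dots+g_{s'})|\ge H/2,
\]
because $g_1,\dots,g_n$ is nonincreasing. These events are disjoint, and each has probability
$p(1-p)^{L-1}\ge p/2$. Hence $\Pr(|B_0|\ge H/2)\ge Lp/16=1/(16\kappa)$. For independent symmetric variables $Y_q$
one has $\Pr(|\sum_qY_q|\ge x)\ge\frac12\Pr(\max_q|Y_q|\ge x)$ \citep[Section~V.5]{feller71}. Also,
$\kappa^{-1/r}H/b_n=\ve^{1+1/r}R(n,K)\ge i$ by \eqref{e:choice}. It follows that
\[
\Pr\bigl(|X_{n_i}^u(1)|\ge i/2\bigr)\ge\tfrac12\bigl(1-e^{-1/16}\bigr).
\]
As $i$ is arbitrary, \eqref{a:B} fails. The last assertion of Theorem~\ref{th:1} now provides the nonnegative
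coefficients $a\in\ell^r$.
\end{proof}

\section{Final remarks}\label{s:final}

Corollary~2 of \cite{tyran10} verifies \eqref{a:old2} under the assumption $\sum_i\rho(2^i)<\infty$. The second
bound in Lemma~\ref{l:block} shows that the limit theorem is inherited without any rate.

\begin{theorem}\label{th:3}
Let $\{\xi_j\}$ be strictly stationary with $\rho(m)\to0$. Assume \eqref{e:in} with $b_n=b(n)$, where $b$ is
increasing and regularly varying with index $1/\alpha$, $\alpha\in(0,2]$. If $r\in(0,1]$ and $r<\alpha$, then
statements {\rm(i)--(iii)} of Theorem~\ref{th:1} are true for all $a\in\ell^r$.
\end{theorem}
\begin{proof}
Choose $\delta\in(0,1/4]$ with $2^{r(1/\alpha+\delta)}<2-2\delta$, and fix $m$ with $\rho(m)\le\delta$. By
Lemma~\ref{l:block} and \eqref{e:potter},
\[
\Pr\bigl(S_n^*>C2^{i(1/\alpha+\delta)}b_n\bigr)\le(2-2\delta)^{-i}\qquad\text{for all }n\ge1,\ i\ge0.
\]
Hence $\sup_n\E(S_n^*/b_n)^r<\infty$. This gives \eqref{a:B1} and, for $n=1$, also \eqref{a:marg}.
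\end{proof}

Theorem~\ref{th:1}(ii) allows the large innovations to cluster. In this connection, the first part of Example~2.1
in the preprint version of \cite{krizmanic22} asserts that $M_2$ convergence fails for $\xi_j=\zeta_j+\zeta_{j-2}$,
with i.i.d.\ heavy-tailed $\zeta_j$, and the coefficients $(1,-1,1)$. That would contradict our result. However, the
resulting process is a moving average of the $\zeta_j$ with coefficients $(1,-1,2,-1,1)$. Their partial sums
$1,0,2,1,2$ lie in $[0,2]$, so $M_2$ convergence also follows from \cite{basrakkrizmanic14}. The argument given for
that example takes the $M_2$ oscillation function to be monotone in the window length, which it need not be.

Finally, the necessity in Theorem~\ref{th:2} refers to the whole class of innovations with a given bound on the
mixing coefficients. A particular sequence may mix more slowly, or not at all, and still pass its limit theorem to
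all nonnegative coefficients in $\ell^r$. Under \eqref{e:in} and \eqref{a:marg}, Theorem~\ref{th:1} shows that this
happens precisely when \eqref{a:B} holds.

\end{document}
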